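# Tight Round-Regret Tradeoffs at High Confidence in Collaborative Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant factor, the smallest gap-dependent regret that $K$ agents can guarantee with high probability in multi-armed bandits using $R$ rounds of communication. When the failure probability is at most $e^{-K}$, the overhead over a centralized learner is the smaller of $K$ and the *square root* of the overhead of batched learning, so that $R$ rounds can do the work of $2R$ batches.

## 1 Introduction

Spreading a learning task over many agents pays off only if the agents need not talk often. Karpov and Zhang (2024) quantified this for regret minimization in multi-armed bandits (MAB) in the collaborative learning (CL) model. With $K$ agents, horizon $T$ and $R$ rounds, they showed that the overhead in expected regret is $\min\{K,(KT)^{1/R}\}$ up to logarithmic factors. The two terms come from two simple algorithms: either the agents never talk, or they jointly run a batched algorithm.

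Their analysis of the batched algorithm in fact bounds the regret with high probability. We determine how far this guarantee can be improved. Between the two simple algorithms there is a third one, which can beat both by a polynomial factor, and we prove that no further improvement is possible.

**Regret Minimization in MAB.** An input $I$ has between $2$ and $N$ arms. Arm $a$ gives independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_a$. The best arm $\star$ is unique. Put $\Delta_a=\mu_\star-\mu_a$ and
$$H(I)=\sum_{a\ne\star}\frac1{\Delta_a}.$$
All gaps are at most a known $D\in(0,1]$; the choice $D=1$ is no restriction. The regret $\mathrm{Reg}$ of a run is the sum of the gaps of all pulls made. Given $\delta$, an algorithm has **regret factor** $\Lambda$ if
$$\Pr[\mathrm{Reg}\le\Lambda\cdot H(I)]\ge1-\delta\quad\text{for every input } I.$$

**The Collaborative Learning Model.** Each of $K$ agents pulls one arm in each of $T$ time steps. Time is divided into at most $R$ rounds. Inside a round an agent sees only its own new rewards, and may adapt to them. Between rounds the agents exchange arbitrary messages and choose the length of the next round. Algorithms may be randomized and know all the parameters above.

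**The Batched Learning Model.** A single learner makes $KT$ pulls in $R$ batches. It fixes all pulls of a batch before seeing any of their rewards.

**Our Results.** Write $L=\ln(1/\delta)$. We assume
$$\max\{20,\ \ln N,\ 10\ln\log_2(2KT)\}\ \le\ L\ \le\ KTD^2. \tag{1}$$
For two arms and $D=1$, this lets $\delta$ range from inverse polylogarithmic to exponentially small in $KT$. Define
$$\rho=\Big(\frac{KTD^2}{L}\Big)^{1/R},\qquad \lambda_*=\min\{K,\sqrt\rho\},\qquad \Phi(\lambda)=\lambda L+K\ln\Big(1+\frac{\lambda^2L}{K}\Big)+KD^2 .$$

1. Our main result is that every $R$-round collaborative algorithm has regret factor $\Omega(\Phi(\lambda_*))$, already on two arms (Theorem 1).
2. We give an algorithm with regret factor $O(\Phi(\lambda_*))$ for any number of arms (Corollary 8).
3. The optimal factor in the batched model is $\Theta(\rho L)$. In the CL model, the two simple algorithms become optimal if every agent must stay within its share of the regret (Theorem 2).

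All hidden constants are universal. The term $KD^2$ is the cost of the first time step, in which every agent pulls blindly. It is absent from the upper bound of Karpov and Zhang, whose reduction ignores rounding. We carry $D$ to separate this cost from the rest of the tradeoff, which is as follows.

| Range | Optimal factor, apart from $KD^2$ | Attained by |
|---|---|---|
| $\rho\le K/L$ | $\rho L$ | batched elimination |
| $K/L<\rho<K^2$ | $\sqrt\rho\,L+K\ln(1+\rho L/K)$ | Algorithm 1 |
| $\rho\ge K^2$ | $K(L+\ln K)$ | no communication |

When $L\ge K$, the whole tradeoff simplifies to
$$\Theta\Big(L\cdot\min\Big\{K,\ \big(KTD^2/L\big)^{\frac1{2R}}\Big\}\Big),$$
whereas a centralized learner has factor $\Theta(L)$. The exponent is $1/(2R)$ rather than $1/R$. For example, let $D=1$, $T=K^2$ and $\delta=e^{-K}$. With two batches, or with no communication, the best factor is $\Theta(K^2)$. With two rounds it is $\Theta(K^{3/2})$.

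The lower bound concerns the $(1-\delta)$-quantile of the regret. It does not close the logarithmic gap for the expectation.

Two ingredients of our proof are borrowed. Looking at the first long round follows Gao et al. (2019) and Karpov and Zhang (2024). That a single learner who explores little is misled with noticeable probability is the mechanism of Salomon and Audibert (2011) and Fan and Glynn (2021). The new step, in both bounds, is to count how many agents can be misled *at the same time*.

## 2 Related Work

**Work in the Collaborative Learning Model.** The model goes back to work on best arm identification by Hillel et al. (2013) and Tao, Zhang, and Zhou (2019). The closest paper to ours is Karpov and Zhang (2024). They prove an expected-regret lower bound of $\tilde\Omega(\min\{K,(KT)^{1/R}\}/\Delta)$ for two arms with gap $\Delta$, and an upper bound of $O((KT)^{1/R}\log(KT)\,H(I))$. We know of no earlier lower bound in this model that captures the dependence on $\delta$.

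**Work in the Batched Learning Model.** For $n$ pulls and two arms, Perchet et al. (2016) obtain expected regret $O((n/\log n)^{1/R}\log n/\Delta)$. Gao et al. (2019) treat many arms and prove lower bounds for adaptive batch sizes. Esfandiari et al. (2021) obtain $O(n^{1/R}\log n\cdot H(I))$. By Theorem 2, the rate of Perchet et al. is exactly the optimal one at confidence $1-1/n$.

**Other Work in Multi-Agent Bandits and Regret Tails.** Liu, Chen, and Zhang (2015), Wang et al. (2020) and Yang et al. (2023) relate communication to expected regret. Agarwal, Aggarwal, and Azizzadenesheli (2022) run UCB locally between communications. Regret tails of a single learner are studied by Audibert, Munos, and Szepesvári (2009), Salomon and Audibert (2011), Fan and Glynn (2021), and Simchi-Levi, Zheng, and Zhu (2023). The last of these treats failure probabilities as small as $\exp(-T^{\gamma})$.

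## 3 The Lower Bound

**Theorem 1.** *Assume (1). Every $R$-round $T$-time $K$-agent algorithm has regret factor $\Omega(\Phi(\lambda_*))$, even on inputs with two Bernoulli arms.*

The same method shows that the square root requires both local adaptivity and the freedom to let a few agents do badly. The proof is in Appendix E.

**Theorem 2.** *Assume (1).*

*(a) The optimal regret factor of an $R$-batch algorithm with $KT$ pulls is $\Theta(\rho L)$.*

*(b) In the CL model, require that with probability $1-\delta$ all agents have individual regret at most $\Lambda H(I)/K$. The optimal $\Lambda$ is $\Theta\big(\min\{\rho L,\,K(L+\ln K)\}+KD^2\big)$.*

### 3.1 The Setup

**Notations.** The table lists the symbols used in this section.

| Notation | Meaning |
|---|---|
| $t_r$ | last time step of round $r$ |
| $\nu_r=\rho^rL/D^2$ | reference number of pulls after $r$ rounds |
| $\Delta$, $s$ | critical gap and length of the critical round |
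| $P_0,P_+,P_-$ | laws of the run on the reference and critical inputs |

We set $t_0=0$ and pad short runs with empty rounds, so that $Kt_R=KT=\nu_R$.

**Histories.** All random bits of all agents are drawn in advance. The *history before round $r$* consists of these bits and all pulls and rewards of the earlier rounds. It determines $t_r$. Given it, the pulls of an agent in round $r$ depend only on that agent's own new rewards. Hence the agents are conditionally independent in round $r$, on every input.

To show that the regret factor is at least $\Lambda$, it suffices to find a two-armed input with some gap $\Delta$ on which $\mathrm{Reg}\ge\Lambda/\Delta$ has probability greater than $\delta$. Two such bounds hold for any number of rounds (Appendix C).

**Lemma 3.** *Every algorithm has regret factor at least $\max\{L/200,\ KD^2/2\}$.*

If $\rho<4$ then $\Phi(\lambda_*)\le6L+KD^2$, and Lemma 3 proves Theorem 1. From now on let $\rho\ge4$. Then $4^R\le KT$, so by (1),
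$$2R\le\log_2(KT)\le e^{L/10}. \tag{2}$$

### 3.2 The Hard Inputs

Let $I(x)$ have two Bernoulli arms with $\mu_1=\frac12$ and $\mu_2=\frac12+x$. The hard inputs are $I(g_r)$ and $I(-g_r)$ for $r=1,\dots,R$, where
$$g_r=\tfrac1{10}\sqrt{L/\nu_{r-1}}\le D/10.$$
We also run the algorithm on $I(0)$ as a reference, without using any guarantee there.

Karpov and Zhang use the means $\frac12\pm x$. On those inputs either arm reveals the sign of $x$, so an agent that favors the wrong arm soon corrects itself. On ours, an agent that settles on arm 1 learns nothing more.

### 3.3 Indistinguishable Input Pairs

We use the following standard change of measure (Appendix B).

**Lemma 4.** *Let $|x|,|x'|\le\frac14$. Consider a procedure that pulls arms adaptively and then stops. Let $\mathcal G$ be an event determined by its random bits, pulls and rewards, on which arm 2 is pulled at most $u$ times. Then*
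$$\Pr_{I(x')}[\mathcal G]\ \ge\ \Pr_{I(x)}[\mathcal G]^2\cdot e^{-6(x-x')^2u}.$$

### 3.4 The Lower Bound Proof

**Intuition.** With probability $e^{-O(L)}$, the first $L/\Delta^2$ pulls look as if the arms were equal. For a suitable $\Delta$, some round starts by then and contains about $\rho L/\Delta^2$ pulls.

Suppose that in this round each agent tries arm 2 about $y/\Delta^2$ times before giving up on it. If arm 2 is worse, the group pays $Ky/\Delta$. If arm 2 is better, each agent still gives up with probability $e^{-O(y)}$. So about $L/y$ agents do so together with probability above $\delta$, and each of them pays $\rho L/(K\Delta)$. The product of the two total costs is $\rho L^2/\Delta^2$ for every $y$, so one of them is at least $\sqrt\rho\,L/\Delta$.

**Identifying a Critical Pair of Inputs.** Let $\mathcal F_r$ be the event that $Kt_{r-1}<\nu_{r-1}$ and $Kt_r\ge\nu_r$. In every run it holds for the first $r\ge1$ with $Kt_r\ge\nu_r$. We can therefore fix $r$ such that $\mathcal F=\mathcal F_r$ has probability at least $1/R$ on $I(0)$.

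Put $\Delta=g_r$, and let $P_0,P_+,P_-$ be the laws of the run on $I(0),I(\Delta),I(-\Delta)$. We regard $\mathcal F$ as a set of histories $h$ before round $r$. For $h\in\mathcal F$, the length $s=t_r-t_{r-1}$ satisfies $Ks\ge\nu_r-\nu_{r-1}\ge\nu_r/2$. Hence
$$s\Delta^2\ge\frac{\rho L}{200K}. \tag{3}$$

The next claim lets us treat one history at a time.

**Claim 5.** *Let $\mathcal B_+,\mathcal B_-$ be events. Suppose that for every $h\in\mathcal F$ there is a sign $\sigma$ with $P_\sigma[\mathcal B_\sigma\mid h]\ge e^{-L/2}$. Then $P_\sigma[\mathcal B_\sigma]>\delta$ for some sign $\sigma$.*

*Proof.* One sign $\sigma$ works on a set $\mathcal G\subseteq\mathcal F$ with $P_0[\mathcal G]\ge1/(2R)$. Histories in $\mathcal G$ contain fewer than $\nu_{r-1}$ pulls. Apply Lemma 4 to the first $r-1$ rounds. By (2),
$$P_\sigma[\mathcal G]\ge(2R)^{-2}e^{-6\Delta^2\nu_{r-1}}\ge e^{-0.26L}.$$
Thus $P_\sigma[\mathcal B_\sigma]\ge e^{-0.76L}>\delta$. ∎

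**Projection on the Individual Agents.** Let $X_k$ count the pulls of arm 2 by agent $k$ in round $r$. Call the agent *misled* if $X_k\le s/2$. By (3), on $I(\Delta)$ a misled agent has regret at least
$$\frac{s\Delta}2\ge\frac{\rho L}{400K\Delta}. \tag{4}$$

**Claim 6.** *Let $h\in\mathcal F$ and $0<y\le\rho L/(400K)$. Given $h$, at least one of the following holds.*

*(a) Under $P_-$, the regret is at least $Ky/(4\Delta)$ with probability at least $1/2$.*

*(b) Under $P_+$, there are $\lceil K/2\rceil$ agents that are misled independently, each with probability at least $q=e^{-24y}/4$.*

*Proof.* Put $u=y/\Delta^2$. By (3), $u\le s/2$.

Suppose at least $K/2$ agents satisfy $P_-[X_k>u\mid h]\ge1/2$. The number of agents with $X_k>u$ then dominates a $\mathrm{Bin}(\lceil K/2\rceil,1/2)$ variable. By symmetry it is at least $K/4$ with probability at least $1/2$. Each such agent has regret at least $u\Delta=y/\Delta$, which gives (a).

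Otherwise, more than $K/2$ agents satisfy $P_-[X_k\le u\mid h]\ge1/2$. For each of them, apply Lemma 4 to its own pulls in round $r$, with $h$ fixed. This gives $P_+[X_k\le u\mid h]\ge\frac14e^{-24\Delta^2u}=q$, which gives (b). ∎

**Large Regret on the Critical Input Pair.** Write $\lambda=\lambda_*$ and $z=\lambda^2L/K$. We have $1\le\lambda\le K$ and $z\le\rho L/K$. We use Claim 6 with two values of $y$.

*The term $K\ln(1+z)$.* Take $y=\ln(1+z)/400\le z/400$ and fix $h\in\mathcal F$. In case (a), the regret is at least $K\ln(1+z)/(1600\Delta)$ with probability at least $1/2$.

In case (b), let $W$ be the number of misled agents. Since $q\ge\frac14(1+z)^{-1/2}$ and $1+z\le2KL$,
$$\mathbb EW\ge\frac{K}{8\sqrt{1+z}}\ge\frac1{12\sqrt L}.$$
By Lemma 10 in Appendix A, $W\ge\mathbb EW/2$ with probability at least $1/(4+48\sqrt L)\ge e^{-L/2}$. By (4), the regret is then at least
$$\frac{K}{16\sqrt{1+z}}\cdot\frac{z}{400\Delta}\ge\frac{K\ln(1+z)}{6400\,\Delta}.$$
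Claim 5 now shows that the regret factor satisfies
$$\Lambda\ge K\ln(1+z)/6400. \tag{5}$$

*The term $\lambda L$.* If $K>\lambda L/10$, then $K\ln(1+z)\ge\frac12\min\{K,\lambda^2L\}\ge\lambda L/20$, and (5) already gives $\Lambda=\Omega(\lambda L)$. So let $K/\lambda\le L/10$.

Take $y=\lambda L/(400K)\le z/400$ and fix $h\in\mathcal F$. In case (a), the regret is at least $\lambda L/(1600\Delta)$ with probability at least $1/2$.

In case (b), choose $f=\lceil K/(2\lambda)\rceil$ of the $\lceil K/2\rceil$ agents. Since $K/\lambda\ge1$, we have $f\le K/\lambda$. Hence $f\le L/10$ and $fy\le L/400$. All $f$ agents are misled with probability at least
$$q^f=4^{-f}e^{-24fy}\ge4^{-L/10}e^{-0.06L}\ge e^{-L/2}.$$
By (4), the regret is then at least $\frac K{2\lambda}\cdot\frac{\lambda^2L}{400K\Delta}=\frac{\lambda L}{800\Delta}$. Claim 5 gives $\Lambda\ge\lambda L/1600$.

Together with (5) and Lemma 3, this proves Theorem 1. ∎

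## 4 The Algorithm

Like the algorithms of Gao et al. (2019) and Karpov and Zhang (2024), ours eliminates arms between rounds using pooled data. The difference lies inside a round. There each agent runs UCB (Auer, Cesa-Bianchi, and Fischer 2002) at a confidence level that allows about a $1/\lambda$ fraction of the agents to fail. Arms are pulled in blocks, which keeps a $\log T$ term out of this confidence level.

**Algorithm 1** (parameter $\lambda\ge2$). Let $S$ be the set of all arms and $d=D$. Repeat the following round, stopping as soon as $T$ time steps have passed.

1. If $|S|=1$, pull that arm until the end.
2. Put $\epsilon=d/\lambda$. Every agent runs UNIFORM if $\lambda^2L\le K$, and LOCAL otherwise.
3. Communicate. For $a\in S$, let $n_a$ and $\bar\mu_a$ be its number of pulls and its average reward in this round, over all agents. Put $w_a=2\sqrt{L/n_a}$.
4. Keep in $S$ the arms with $\bar\mu_a+w_a\ge\max_{b\in S}(\bar\mu_b-w_b)$. Set $d\leftarrow\epsilon$.

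**UNIFORM.** Pull each arm of $S$ exactly $\lceil64L/(K\epsilon^2)\rceil$ times, in a fixed order.

**LOCAL.** Put
$$B=\lceil d^{-2}\rceil,\qquad M=\Big\lceil\frac{4000\lambda^2L}{K}\Big\rceil,\qquad y=\frac{4000\lambda L}{K}+4\ln(4M),\qquad \beta_j=\sqrt{\frac y{jB}}.$$
A *block* is $B$ pulls of one arm. Let $\hat\mu_a(j)$ be the agent's average reward over its first $j$ blocks of arm $a$ in this round. After $j$ such blocks the arm has index $\hat\mu_a(j)+2\beta_j$, and for $j=0$ its index is $+\infty$. Play $2|S|M$ blocks, each on an arm of $S$ with the largest index.

The analysis is in Appendix D.

**Theorem 7.** *Assume the first inequality in (1). Algorithm 1 has regret factor $O(\Phi(\lambda))$ and uses at most $\max\{1,\lceil\frac12\log_\lambda(KTD^2/L)\rceil\}$ rounds. If UNIFORM is used regardless of the test in Step 2, the round bound is the same and the regret factor is $O(\lambda^2L+KD^2)$.*

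**Corollary 8.** *Under (1), the optimal regret factor with $R$ rounds is $\Theta(\Phi(\lambda_*))$.*

*Proof.* Theorem 1 gives the lower bound. If $\sqrt\rho<K$, run Algorithm 1 with $\lambda=\max\{2,\sqrt\rho\}\le2\lambda_*$. It uses at most $R$ rounds, and $\Phi(2\lambda_*)\le4\Phi(\lambda_*)$.

If $\sqrt\rho\ge K$, let each agent run the one-agent version of Algorithm 1 on its own, with $\lambda=2$ and failure probability $\delta/K$. This needs no communication and has factor $O(K(L+\ln K))=O(\Phi(K))$. ∎

We compare this with the algorithm of Karpov and Zhang, taking $D=1$, $N\le KT$ and $L=3\ln(KT)$. For this $L$, a regret factor also bounds the expected regret.

1. Their algorithm has factor $O(\lambda L)$, up to rounding, with $\log_\lambda(KT)$ rounds. Since $K\ln(1+\lambda^2L/K)\le K\ln\lambda+\lambda L$, Algorithm 1 has the same factor with half as many rounds whenever $K\le\lambda L/\ln\lambda$. By Lemma 3, this factor is unattainable unless $K=O(\lambda L)$.
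2. With probability $1-\delta$, Algorithm 1 also uses at most $\log_\lambda(1/\min_{a\ne\star}\Delta_a)+2$ rounds. Their analysis gives $2\log_\lambda(8/\min_{a\ne\star}\Delta_a)+1$.

## 5 Concluding Remarks

We have determined the high-probability round-regret tradeoff for MAB in the CL model up to constant factors. Local adaptivity halves the exponent because it makes the agents' mistakes independent, so that only a few agents err at once.

Our bounds do not cover constant $\delta$, and our algorithm must know $\delta$. The lower bound also uses that the length of a round is fixed when it starts. It would be interesting to find the tradeoff when any agent may end a round early.

# Appendix

## A Mathematical Tools

**Lemma 9** (Hoeffding 1963, maximal form). *Let $Y_1,Y_2,\dots\in[0,1]$ be independent with mean $\mu$. For $x>0$,*
$$\Pr\Big[\max_{n\le m}\sum_{i\le n}(Y_i-\mu)\ge x\Big]\le e^{-2x^2/m}.$$
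*The same holds with $\mu-Y_i$ in place of $Y_i-\mu$.*

**Lemma 10.** *If $W$ is a sum of independent indicators with mean $m>0$, then $\Pr[W\ge m/2]\ge\frac{m}{4(1+m)}$.*

This is the Paley–Zygmund inequality combined with $\mathbb EW^2\le m^2+m$. We also use, for $z\ge0$,
$$\tfrac12\min\{1,z\}\le\ln(1+z)\le\frac z{\sqrt{1+z}}\le\min\{z,\sqrt z\}.$$

## B Proof of Lemma 4

Let each arm read its rewards from an i.i.d. sequence. Then $\mathcal G$ is determined by the random bits, the sequence of arm 1, and the first $\lfloor u\rfloor$ entries of the sequence of arm 2. Let $Z$ be the likelihood ratio of these data on $I(x)$ relative to $I(x')$. With $p=\frac12+x'$, we have $p(1-p)\ge3/16$, so
$$\mathbb E_{I(x')}Z^2=\Big(1+\frac{(x-x')^2}{p(1-p)}\Big)^{\lfloor u\rfloor}\le e^{6(x-x')^2u}.$$
By Cauchy–Schwarz, $\Pr_{I(x)}[\mathcal G]^2=(\mathbb E_{I(x')}[Z\mathbf 1_{\mathcal G}])^2\le\Pr_{I(x')}[\mathcal G]\cdot\mathbb E_{I(x')}Z^2$. ∎

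## C Proof of Lemma 3

Put $g=\frac1{10}\sqrt{L/(KT)}\le D/10$. Let $\mathcal G$ be the event that arm 2 is pulled at most $KT/2$ times in total.

If $\Pr_{I(-g)}[\mathcal G]\le1/2$, the regret on $I(-g)$ is at least $KTg/2=L/(200g)$ with probability at least $1/2$. Otherwise Lemma 4 gives $\Pr_{I(g)}[\mathcal G]\ge\frac14e^{-0.12L}>\delta$, and on $\mathcal G$ the regret on $I(g)$ is at least $L/(200g)$.

For the second bound, note that the first time step does not depend on the means. One of the two arms receives at least $K/2$ pulls in it with probability at least $1/2$. Give that arm mean $0$ and the other mean $D$. The regret is then at least $KD/2=(KD^2/2)H(I)$ with probability at least $1/2$. ∎

## D Proof of Theorem 7

Let $\Psi=\lambda^2L+KD^2$ if UNIFORM is used, and $\Psi=Ky$ if LOCAL is used. With the choice made in Step 2, $\Psi=O(\Phi(\lambda))$. Indeed, put $z=\lambda^2L/K$. For $z\le1$ we have $z\le2\ln(1+z)$. For $z>1$ we have $M\le4001z$, so $\ln(4M)=O(\ln(1+z))$.

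Call $(S,d)$ *valid* if $\star\in S$ and all arms of $S$ have gap at most $d$. The initial pair is valid.

**Lemma 11.** *Condition on the history before a round that starts with a valid pair and $|S|\ge2$. With probability at least $1-e^{-2L}$:*

*(i) if the round is completed, the next pair is valid;*

*(ii) the regret of the round is $O(\Psi)\cdot\Big(\dfrac{|S|}d+\displaystyle\sum_{a\in S:\ \Delta_a>\epsilon}\frac1{\Delta_a}\Big)$.*

We prove the lemma and then sum over the rounds.

**Correctness of the Pooled Test.** List the rewards of arm $a$ in this round by time step, and within a step by agent. Each pull is chosen before its reward is seen, so the list is a prefix of an i.i.d. sequence.

Consider the averages of the first $n$ terms of this sequence for $n\in[2^i,2^{i+1})$. By Lemma 9, one of them differs from $\mu_a$ by more than $2\sqrt{L/n}$ with probability at most $2e^{-4L}$. Since $n_a\le KT$, outside an event of probability $2N\log_2(2KT)e^{-4L}$ we have
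$$|\bar\mu_a-\mu_a|\le w_a\quad\text{for all }a\in S. \tag{6}$$
Under (6), arm $\star$ is kept. To prove (i), it is then enough to show
$$\min\{n_a,n_\star\}>64L/\Delta_a^2\quad\text{for all }a\in S\text{ with }\Delta_a>\epsilon. \tag{7}$$
Indeed, (7) gives $w_a,w_\star<\Delta_a/4$. Hence $\bar\mu_a+w_a<\mu_a+\Delta_a/2<\bar\mu_\star-w_\star$, and $a$ is removed.

**Rounds That Use UNIFORM.** Every arm has $n_a\ge64L/\epsilon^2$, so (7) holds. The regret is at most
$$K|S|\Big(\frac{64L}{K\epsilon^2}+1\Big)d\le(64\lambda^2L+KD^2)\frac{|S|}d,$$
which is (ii).

**Rounds That Use LOCAL.** Here $\lambda^2L>K$, and
$$1\le Bd^2\le2,\qquad 4000\lambda^2L\le KM\le4001\lambda^2L,\qquad e^{y}\ge(4M)^4,\qquad d/M\le\beta_M.$$
Give each agent its own infinite reward sequence for each arm, so that $\hat\mu_a(j)$ is defined for every $j\ge1$. We analyze the full round, since cutting it at time $T$ only lowers the regret. For one agent, define two kinds of events.

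- $\mathcal O_a$: for all $j\ge1$, $\hat\mu_a(j)\ge\mu_a-\beta_j-d/M$.
- $\mathcal P$: at the start of some block, all indices are at most $\mu_\star+3\beta_M$.

*Step 1: each event fails with probability at most $e^{-y}$.* By Lemma 9, $\mathcal O_a$ fails with probability at most
$$\sum_{j\ge1}e^{-2jB(\beta_j+d/M)^2}\le e^{-2y}\sum_{j\ge1}e^{-2j/M^2}\le e^{-2y}M^2\le e^{-y}.$$

For $\mathcal P$, let $V_a$ be the number of $j\ge M$ with $\hat\mu_a(j)>\mu_a+\beta_M$. Then
$$\mathbb EV_a\le\sum_{j\ge M}e^{-2yj/M}\le M\sum_{i\ge1}e^{-2yi}\le Me^{-y}.$$
Suppose $\mathcal P$ fails. Every chosen arm then has index above $\mu_\star+3\beta_M$. If arm $a$ is chosen after $j\ge M$ blocks of it, this $j$ is counted in $V_a$. So arm $a$ receives at most $M+V_a$ blocks. As $2|S|M$ blocks are played, $\sum_{a\in S}V_a\ge|S|M$. By Markov's inequality this has probability at most $e^{-y}$.

*Step 2: few agents fail.* Let $F_a$ be the number of agents for which $\mathcal O_a\cap\mathcal P$ fails. The agents are independent, so
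$$\mathbb Ee^{yF_a/2}\le(1+2e^{-y/2})^K\le\exp(2Ke^{-y/2}).$$
By Markov's inequality, outside an event of probability $Ne^{-4L}$, every $a\in S$ satisfies
$$F_a\le\frac{8L}y+\frac{4Ke^{-y/2}}y\le\frac K{500\lambda}+\frac K{16M}\le\frac K2. \tag{8}$$

*Step 3: the other agents explore enough.* Take an agent for which $\mathcal O_a\cap\mathcal P$ holds. At the moment given by $\mathcal P$, it has played $j\ge1$ blocks of $a$, and
$$\mu_a+\beta_j-d/M\le\hat\mu_a(j)+2\beta_j\le\mu_\star+3\beta_M.$$
Hence $\beta_j\le\Delta_a+4\beta_M\le5\max\{\Delta_a,\beta_M\}$. The agent has therefore pulled $a$ at least
$$jB=\frac y{\beta_j^2}\ge\frac1{25}\min\Big\{\frac y{\Delta_a^2},\ MB\Big\}$$
times, where for $a=\star$ the minimum is $MB$.

By (8), this applies to at least $K/2$ agents. We have $Ky\ge4000L$ and $KMB\ge4000L/\epsilon^2$. So if $\Delta_a>\epsilon$, both $n_a$ and $n_\star$ are at least $80L/\Delta_a^2$. This proves (7).

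*Step 4: the regret.* Put $\theta=\epsilon+2d/M$. We split the pulls into three groups.

The first group consists of all pulls of agents for which $\mathcal O_\star$ fails. Each such agent has regret at most $2|S|MBd\le4M|S|/d$. By (8), the total is at most
$$\Big(\frac{KM}{500\lambda}+\frac K{16}\Big)\frac{4|S|}d=O(\lambda L+K)\frac{|S|}d.$$

The second group consists of the remaining pulls of arms with gap at most $\theta$. Their regret is at most
$$2K|S|MB\theta\le\Big(\frac{KM}\lambda+2K\Big)\frac{4|S|}d=O(\lambda L+K)\frac{|S|}d.$$

The third group consists of pulls of arms $a$ with $\Delta_a>\theta$ by agents for which $\mathcal O_\star$ holds. Fix such an arm, and put $j_0=\lceil64y/(B\Delta_a^2)\rceil$ and $\gamma=B\Delta_a^2/8$. For every agent $k$, let $\kappa_k$ be the first $j\ge j_0$ with $\hat\mu_a(j)\le\mu_a+\Delta_a/4$.

After $\kappa_k$ blocks, the index of $a$ is at most $\mu_a+\Delta_a/2<\mu_\star-d/M$. Under $\mathcal O_\star$, the index of $\star$ is always at least $\mu_\star-d/M$. Such an agent therefore plays at most $\kappa_k$ blocks of $a$.

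By Lemma 9, $\Pr[\kappa_k>j]\le e^{-\gamma j}$ for $j\ge j_0$. Put $Y_k=\gamma(\kappa_k-j_0)$. Since $j_0\ge1$, for all $t\ge0$,
$$\Pr[Y_k>t]\le e^{-\gamma(j_0+\lfloor t/\gamma\rfloor)}\le e^{-t}.$$
Thus $\mathbb Ee^{Y_k/2}\le2$. The $Y_k$ are independent, so $\sum_kY_k\le2K+8L$ outside an event of probability $e^{-4L}$. Using $B\Delta_a^2\le2$, the regret of arm $a$ in this group is then at most
$$B\Delta_a\sum_k\kappa_k=KB\Delta_aj_0+\frac8{\Delta_a}\sum_kY_k\le\frac{K(64y+2)+16K+64L}{\Delta_a}=\frac{O(Ky)}{\Delta_a}.$$
Since $\lambda L+K=O(Ky)$, the three groups together give (ii).

By (1), all the excluded events together have probability at most
$$4N\log_2(2KT)e^{-4L}\le4e^{-2.9L}\le e^{-2L}.$$
This proves Lemma 11.

**Round Complexity.** Round $r$ has $d=d_r:=D\lambda^{1-r}$. Under either routine, it is scheduled to last at least $L/(K\epsilon^2)=L\lambda^{2r}/(KD^2)$ time steps. This is at least $T$ once $\lambda^{2r}\ge KTD^2/L$, which gives the stated bound. In particular, there are at most $\log_2(2KT)\le e^L$ rounds.

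By induction and a union bound, the conclusions of Lemma 11 hold in all rounds with $|S|\ge2$ with probability at least $1-\delta$. On this event, $S=\{\star\}$ as soon as $d_r<\min_{a\ne\star}\Delta_a$. So at most $\log_\lambda(D/\min_{a\ne\star}\Delta_a)+2$ rounds are used.

**Total Regret.** Work on the same event, and let $S_r$ be the active set of round $r$. A round with $S_r=\{\star\}$ has no regret. Since $\lambda\ge2$,
$$\sum_{r:\,|S_r|\ge2}\frac{|S_r|}{d_r}\le2\sum_{a\ne\star}\ \sum_{r:\,d_r\ge\Delta_a}\frac1{d_r}\le4H(I).$$
Each arm satisfies $d_r/\lambda<\Delta_a\le d_r$ for only one $r$, so the second terms in Lemma 11(ii) add up to at most $H(I)$. The total regret is $O(\Psi\,H(I))$. ∎

## E Proof of Theorem 2

**Part (a).** A batched algorithm is a one-agent CL algorithm with horizon $KT$. This change leaves $\rho$ and (1) as they are. The UNIFORM version of Algorithm 1 with one agent and $\lambda=\max\{2,\sqrt\rho\}$ is batched, and has factor $O(\rho L)$.

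For the lower bound, Lemma 3 covers $\rho<4$. For $\rho\ge4$, use Section 3.4 with one agent. Each $h\in\mathcal F$ now determines all pulls of the critical batch, and one arm receives at least $s/2$ of them. On the critical input where that arm is worse, (3) shows that the regret is at least $\rho L/(400\Delta)$ with conditional probability $1$. Claim 5 gives $\Lambda\ge\rho L/400$.

**Part (b).** In the UNIFORM version of Algorithm 1, all agents make the same pulls. With $\lambda=\max\{2,\sqrt\rho\}$, it achieves $\Lambda=O(\rho L+KD^2)$. The algorithm without communication from Corollary 8 achieves $\Lambda=O(K(L+\ln K))$.

For the lower bound, the requirement implies regret factor $\Lambda$. So Lemma 3 gives the term $KD^2$ and covers $\rho<4$. For $\rho\ge4$, fix $h\in\mathcal F$ and apply Claim 6 with
$$y=\min\Big\{\frac{\rho L}{400K},\ \frac{L+\ln K}{100}\Big\}.$$
In case (a), with probability at least $1/2$ some agent has regret at least $y/(4\Delta)$. In case (b), $q\ge e^{-L/4}/(4K)$, so some agent is misled with probability at least
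$$1-e^{-Kq/2}\ge e^{-L/4}/16\ge e^{-L/2}.$$
By (4), that agent has regret at least $y/\Delta$. Claim 5 gives $\Lambda\ge Ky/4$. ∎
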